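# The Fourth-Root Barrier in Outlier-Robust Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) is usually protected against outliers by changing its data discrepancy measure. However, it has not been known how accurate the resulting posterior can be. In this paper, we prove a limit that holds for **every** discrepancy. With contamination level $\eta$, $m$ simulated points per proposal and acceptance rate $\alpha$, the posterior standard deviation is at least of order $\eta^{1/2}\{m\log(e/\alpha)\}^{-1/4}$ on some one-parameter Gaussian location model. On the same models, the ordinary posterior from $n$ observations contracts at the true value at rate $n^{-1/2}$. We then determine the acceptance probability of nearest-neighbor $\gamma$-ABC at all tolerances. This shows that the fourth-root rate is attained, and identifies $\gamma$-ABC in low dimensions as generalized Bayesian inference with a learning rate of order $\sqrt{n\log n}$. No tolerance improves its rate, even on clean data.

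## 1 Introduction

Approximate Bayesian computation (ABC) replaces likelihood evaluations by simulations. Its rejection version draws $\theta$ from the prior, simulates $m$ points, and keeps $\theta$ if their discrepancy from the $n$ observations is below a tolerance. In practice, the tolerance is chosen so that a fraction $\alpha$ of the proposals is kept.

Much effort has gone into discrepancies that work across models. Examples include the maximum mean discrepancy [21], its median-of-means version [17], the Wasserstein distance [1], classification accuracy [12], and a nearest-neighbor estimator of the Kullback–Leibler (KL) divergence [14]. For heavily contaminated data, Fujisawa, Teshima, Sato and Sugiyama [11] introduced $\gamma$-ABC, which uses a nearest-neighbor estimator of the $\gamma$-divergence [9]. They study the effect of a distant outlier and the limit at a fixed tolerance. They leave open the method's statistical efficiency, its behavior under misspecification, and its relation to generalized Bayesian inference [3, 24].

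When the likelihood is available, contamination can move a posterior, but its spread remains of order $n^{-1/2}$. This holds for ordinary posteriors [15] and for robust generalized ones [10]. One would hope that a well-designed discrepancy gives the same for simulators.

Existing theory does not settle this. It mostly gives upper bounds [1, 7, 16], including minimax-optimal ones for well-specified nonparametric problems [20]. The closest result is due to Frazier, Robert and Rousseau [8, Theorem 2]. For an inner-product distance between misspecified, root-$n$ consistent summaries, they find a limit shape on the scale $n^{-1/4}$. That result leaves open whether another discrepancy or a smaller tolerance restores the usual rate.

In this paper, we show that no discrepancy restores it uniformly over models, unless $m\log(e/\alpha)$ is at least of order $n^2$. Table 1 places our results among the earlier ones.

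**Table 1.** Results on the spread of ABC posteriors.

| Work | Discrepancy | Conclusion |
|---|---|---|
| [11, 14] | Nearest-neighbor | Limit at fixed tolerance, no rate |
| [1, 7, 16] | Probability metrics | Upper bounds |
| [8] | Inner-product distance of summaries | Limit shape on the scale $n^{-1/4}$ |
| Theorem 1 | **Arbitrary** | Finite-sample lower bound |
| Theorem 2 | Nearest-neighbor | Two-sided formula and sharp rates |

Our contributions are as follows.

- We prove a fourth-root lower bound with no smoothness, consistency or computability assumption on the discrepancy (Section 3).
- We determine the ABC likelihood of $\gamma$-ABC up to constants at all tolerances, and up to $1+o(1)$ in its Gaussian range (Section 4.1).
- We derive its limiting posterior and learning rate, show that it attains the lower bound, and show that very small tolerances destroy concentration (Section 4.2).

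Section 2 fixes the setting and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

In this section, we specify the algorithms and the contaminated models.

### 2.1 Approximate Bayesian Computation

Let $X^n$ be the observed data, $\pi$ a prior, and $Y^m$ an i.i.d. sample from the simulator $P_\theta$. A *discrepancy* is any measurable real function $D(X^n,Y^m)$, possibly using auxiliary randomness. It may be tuned to $n$, $m$, $\alpha$ and the contamination level. It does not receive $\theta$ or the model as an input. All the discrepancies named above are of this kind, as is any distance between fixed summaries.

**Definition 1 (ABC posterior).** The ABC likelihood is
$$L(\theta,\epsilon)=P_\theta\{D(X^n,Y^m)<\epsilon\mid X^n\},$$
and the ABC posterior is proportional to $\pi(\theta)L(\theta,\epsilon)$. The posterior $\pi_\alpha$ *at acceptance rate* $\alpha\in(0,1)$ uses the tolerance for which $\int\pi L=\alpha$, with ties broken at random.

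### 2.2 Model of Data Contamination

In Huber's model, the observations have law $P=(1-\eta)P_{\theta^*}+\eta H$ for an arbitrary distribution $H$. Our lower bound uses straight lines in a two-parameter family.

**Definition 2 (Chord models).** A family $\{Q_\mu:\mu\in\mathbb R^2,\ \|\mu\|\le0.6\}$ is *regular* if:

- its members are mutually absolutely continuous;
- their densities form a $C^1$ map from $\mu$ into $L^1$;
- the score $S$ in any unit direction satisfies $E_\mu e^{\lambda S}\le e^{4\lambda^2}$ for all real $\lambda$.

Fix $0<\eta\le1/4$, and put $e_\varphi=(\cos\varphi,\sin\varphi)$ and $e_\varphi^\perp=(-\sin\varphi,\cos\varphi)$. For $\varphi\in[0,\pi]$ and $|s|\le\eta$, the *chord model* $(\varphi,s)$ is
$$P_\theta=Q_{se_\varphi+\theta e_\varphi^\perp},\qquad\theta\sim\mathrm{Uniform}[-\tfrac12,\tfrac12].$$

**Example 1 (Gaussian location).** Let $Q_\mu=N(\mu,I_2)$. Let the density of $P$ be proportional to the maximum of the densities of $Q_\mu$ over $\|\mu\|\le\eta$. The normalizing constant is $1+\eta\sqrt{\pi/2}+\eta^2/2$. Hence, in every chord model, $P$ is a contamination of $P_0$ at level at most $2\eta$.

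**Example 2 (Densities on the circle).** Let $Q_\mu$ have density $1+\mu\cdot(\cos2\pi x,\sin2\pi x)$ on $\mathbb R/\mathbb Z$. The scores are bounded by $2.5$, so Hoeffding's lemma gives regularity. In every chord model, the uniform law $P$ is a contamination of $P_0$ at level $\eta$.

In both examples, the true parameter is $\theta^*=0$. By symmetry, the contamination does not bias the likelihood, and the ordinary posterior contracts at $0$ at rate $n^{-1/2}$.

## 3 The Fourth-Root Barrier and Its Cost

In this section, we state our main result and its consequence for simulation.

### 3.1 Lower Bound for Arbitrary Discrepancies

**Theorem 1 (Fourth-root barrier).** Take any regular family, discrepancy, observed data, $m\ge1$ and $\alpha\in(0,1)$. Put
$$\rho=\frac{\sqrt\eta}{40\,\{m\log(e/\alpha)\}^{1/4}}.$$

(a) The variance $V(\varphi,s)$ of $\pi_\alpha$ in the chord model $(\varphi,s)$ satisfies
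$$\frac1{2\pi\eta}\int_0^\pi\!\!\int_{-\eta}^{\eta}V(\varphi,s)\,ds\,d\varphi\ \ge\ \rho^2.$$

(b) In at least one chord model, every interval of length $\rho$ has $\pi_\alpha$-probability less than $0.99$.

The proof is in Appendix A. Its idea is to mark the posterior mean on each chord. A parity argument shows that the marks cover the disk of radius $\eta$. On the other hand, the Jacobian of the map from chords to marks is controlled by $\sqrt{m\log(e/\alpha)}$ times the posterior variance. Narrow posteriors could therefore not cover the disk.

Bounding a covered area by a Jacobian follows the pattern of the Alexandrov–Bakelman–Pucci method [5]. To our knowledge, the link to posterior variance is new.

### 3.2 Simulation Cost of Root-$n$ Inference

Part (a) holds for each data set, so we may integrate it over $X^n\sim P^n$. Some fixed chord model then has expected posterior variance at least $\rho^2$.

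**Corollary 1.** In either example, suppose that the expected ABC posterior variance is at most $K/n$ in every chord model. Then
$$m\log(e/\alpha)\ge\Big(\frac{\eta n}{1600K}\Big)^2.$$

For fixed $\eta$ and the customary choice $m=n$, the acceptance rate must be exponentially small in $n$. With a polynomial acceptance rate, each proposal needs at least of order $n^2/\log n$ simulated points.

## 4 Asymptotic Analysis on $\gamma$-ABC

In this section, we show that nearest-neighbor ABC has exactly the fourth-root behavior, with or without contamination.

### 4.1 Theoretical Analysis for the ABC Likelihood

Fix $k$. Let $\nu_i$ be the distance from $X_i$ to its $k$-th nearest simulated point. Let $\bar\rho_j$ be the distance from $Y_j$ to its $k$-th nearest other simulated point. Up to an additive term that depends only on $X^n$ and $m$, the discrepancy of [11] is
$$\widehat D_\gamma=-\frac1\gamma\log A+\frac1{1+\gamma}\log B,\qquad A=\sum_{i=1}^n(m\nu_i^d)^{-\gamma},\quad B=\sum_{j=1}^m(m\bar\rho_j^d)^{-\gamma}.$$
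We include KL-ABC [14] as the case $\gamma=0$, with $\widehat D_0=-A/n$ and $A=-\sum_i\log(m\nu_i^d)$.

Let $F_n(\theta)$ be $\widehat D_\gamma$ with $A,B$ replaced by their means $\bar A,\bar B$ under $P_\theta$, given $X^n$. Its likelihood-based counterpart is the loss
$$\ell_n(\theta)=-\frac1\gamma\log\Big(\frac1n\sum_ip_\theta(X_i)^\gamma\Big)+\frac1{1+\gamma}\log\int p_\theta^{1+\gamma}.$$
For $\gamma=0$, we set $\ell_n(\theta)=-n^{-1}\sum_i\log p_\theta(X_i)$. Write $\ell$ for the population version.

**Assumption 1 (Model and data).** The sample space is $[0,1]^d$, with Euclidean or periodic distance. The set $\Theta\subset\mathbb R^q$ is compact and convex, and the prior density is continuous and positive. The density $p_\theta(x)$ is positive and jointly smooth. The observations are i.i.d. with a bounded density, and $m/n$ has a finite positive limit.

**Assumption 2 (Loss).** We have $0\le\gamma<\min\{1,k/2\}$. The loss $\ell$ has a unique minimizer, which is interior to $\Theta$ and has positive definite Hessian $J$.

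These assumptions allow clean and heavily contaminated data. A positive lower bound on the model density is also assumed in [11]. Let $\bar\Phi$ be the standard normal upper tail, and let $c,C$ denote positive constants. Put $\kappa=k/\gamma\in(2,\infty]$ and, for $\gamma>0$,
$$\Psi_n(u)=n\big\{\sqrt n+n(e^{\gamma u}-1)_+\big\}^{-\kappa}.$$

**Theorem 2 (ABC likelihood).** Under Assumptions 1 and 2, the following holds with probability tending to one. There is a function $\sigma_n:\Theta\to[c,C]$, with Lipschitz constant $O(n^{0.03})$, such that for
$$u=F_n(\theta)-\epsilon,\qquad G=\bar\Phi\big(\sqrt n\,u/\sigma_n(\theta)\big),$$
we have, uniformly over $\theta\in\Theta$ and $\epsilon\in\mathbb R$,
$$\max\{(1-o(1))G,\ c\Psi_n(u)\}\le L(\theta,\epsilon)\le(1+o(1))G+C\Psi_n(u)$$
when $\gamma>0$. When $\gamma=0$, we have $L(\theta,\epsilon)=(1+o(1))G+O(n^{-M})$ for every $M$.

The term $G$ describes ordinary simulation noise. The term $\Psi_n$ comes from $k$ simulated points falling extremely close to one observation, which can force acceptance at any $\theta$. The formula is an analogue of Nagaev's asymptotics for heavy-tailed independent sums [19]. The proof is in Appendices B and C.

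### 4.2 Asymptotic Property of ABC Posterior Distributions

Assumptions 1 and 2 remain in force. Let $\theta_n$ minimize $F_n$, and put
$$\beta^*=\kappa/2-1+\min\{q/4,\kappa/2\}.$$

**Corollary 2 (Learning rate).** Let $\alpha=n^{-\beta}$ with $q/4<\beta<\beta^*$, and put
$$w_n=\frac{\sqrt{(2\beta-q/2)\,n\log n}}{\sigma_n(\theta_n)}.$$
Then, in probability,
$$\big\|\pi_\alpha-N\big(\theta_n,(w_nJ)^{-1}\big)\big\|_{\rm TV}\to0.$$
If $\kappa>1+q/2$, then also $w_n\int\|\theta-\theta_n\|^2d\pi_\alpha\to\operatorname{tr}J^{-1}$.

If $d\le3$, or $d\le7$ in the periodic case, the normal law can be replaced by the generalized posterior proportional to $\pi(\theta)e^{-w_n\ell_n(\theta)}$.

Thus $\gamma$-ABC gives the $\gamma$-loss a weight of order $\sqrt{n\log n}$, whereas the usual weight has order $n$. Miller and Dunson [18] obtain a related tempering from a random tolerance. Here it arises from simulation noise.

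**Corollary 3 (Sharpness of Theorem 1).** In Example 2, let $\alpha=n^{-\beta}$ with $1/4<\beta<\beta^*$. With probability tending to one,
$$\sup_{\varphi,s}\int\theta^2\,d\pi_\alpha\le C\{m\log(e/\alpha)\}^{-1/2}.$$

Any $\beta>1/4$ is covered by taking $\gamma$ small. For fixed $\eta$, $m\asymp n$ and these acceptance rates, the fourth root is therefore the exact optimal order over all discrepancies on this family.

**Corollary 4 (All tolerances).** Let $\gamma>0$. With probability tending to one, the posterior density is at most $C(n\log n)^{q/4}$, simultaneously for all tolerances. In particular, any ball of radius $o((n\log n)^{-1/4})$ has vanishing posterior probability.

If $\alpha=o(n^{1-\kappa})$, then $c\le\pi_\alpha(\theta)/\pi(\theta)\le C$ on all of $\Theta$.

Hence $\gamma$-ABC pays the fourth-root price in every model satisfying our assumptions, even without outliers. A very small tolerance returns the prior up to constant factors. The scale $n^{-1/4}$ and a transition at dimension eight are also known for nearest-neighbor two-sample tests [2]. A different failure at small tolerances appears in [8, Proposition 1].

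## 5 Conclusion and Discussion

We have shown that no choice of discrepancy gives ABC root-$n$ posteriors uniformly under contamination, unless $m\log(e/\alpha)$ is at least of order $n^2$. We have also determined the rate and learning rate of $\gamma$-ABC, and shown that it attains the resulting barrier.

Our results have two limitations. First, Theorem 1 is an average and worst-case statement at a common acceptance rate. It does not exclude a faster rate in a particular model. Second, Section 4 requires fixed $k$, $\gamma<k/2$ and a model density bounded away from zero.

The lower bound also indicates what a faster method must change. Summaries derived from the model or learned from pilot simulations [6, 23] fall outside Theorem 1. In Example 1, the sample mean along $e_\varphi^\perp$ is such a summary.

## Appendix A. Proof of Theorem 1

### A.1 Notation and Reduction

Fix $X^n$. Let $F$ be the distribution function of $D$ under $Q_0^m$, and let $U$ be a uniform tie-breaker. Put
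$$W=F(D-)+U\{F(D)-F(D-)\}.$$
Under every $Q_\mu^m$, the variable $W$ is atomless and almost surely orders simulations as $(D,U)$ does.

Add independent $N(0,\tau^2)$ noise to $W$. The prior predictive laws of $W$ in the chord models are atomless and form a compact set in total variation. Thus, as $\tau\to0$, the probability that the noise moves $W$ across a threshold vanishes uniformly over thresholds and models. The posteriors at rate $\alpha$ consequently converge in total variation, uniformly over models. It suffices to treat the noisy discrepancy, with $0.98$ in place of $0.99$ in part (b).

Its acceptance probability $L(\mu,\epsilon)$ is $C^1$, satisfies $\partial_\epsilon L>0$, and increases from $0$ to $1$. On a chord, we evaluate it at $\mu=se+\theta e^\perp$, where $e=e_\varphi$. The gradient $\nabla$ is in $\mu$. Unmarked integrals are over $\theta\in[-\frac12,\frac12]$, and $[h]=h(\frac12)-h(-\frac12)$. Put
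$$\delta=\alpha^3/12,\qquad\Lambda=4\sqrt{m\log(1/\delta)}.$$
Then $3\le\Lambda\le7\sqrt{m\log(e/\alpha)}$.

### A.2 Three Lemmas

The first lemma is the standard level-one inequality (cf. [26]).

**Lemma 1.** $\|\nabla L\|\le\Lambda(L+\delta)$.

*Proof.* Let $S$ be the score of $Y^m$ in a unit direction $v$. Then $v\cdot\nabla L=L\,E[S\mid\text{accept}]$. Jensen's inequality gives
$$\exp(\lambda E[S\mid\text{accept}])\le e^{4m\lambda^2}/L.$$
Optimizing over $\lambda$ gives $\|\nabla L\|\le4L\sqrt{m\log(1/L)}$. This is at most $\Lambda L$ for $L\ge\delta$. By monotonicity, it is at most $\Lambda\delta$ for $L<\delta$. ∎

We now allow all real $\varphi$. The model $(\varphi+\pi,-s)$ is the model $(\varphi,s)$ with $\theta$ reversed. Call a function $\bar\theta$ *odd* if $\bar\theta(\varphi+\pi,-s)=-\bar\theta(\varphi,s)$, and define
$$\mathrm{Jac}=s+\partial_\varphi\bar\theta+\bar\theta\,\partial_s\bar\theta.$$

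**Lemma 2 (Covering).** If $\bar\theta$ is odd and $C^1$, the average of $|\mathrm{Jac}|\,\mathbf 1\{|\bar\theta|\le1/4\}$ over $[0,\pi]\times[-\eta,\eta]$ is at least $\eta/2$.

*Proof.* Let $\Gamma(\varphi,s)=se_\varphi+\bar\theta e_\varphi^\perp$. In the frame $(e,e^\perp)$,
$$\partial_s\Gamma=(1,\partial_s\bar\theta),\qquad\partial_\varphi\Gamma=(-\bar\theta,s+\partial_\varphi\bar\theta),$$
so the Jacobian determinant is $\mathrm{Jac}$.

For $\|z\|\le\eta$, the continuous function $\varphi\mapsto\bar\theta(\varphi,z\cdot e_\varphi)-z\cdot e_\varphi^\perp$ takes opposite values at $0$ and $\pi$. At one of its zeros, with $s=z\cdot e_\varphi$, we have $\Gamma=z$ and $|\bar\theta|\le\eta\le1/4$. The area formula gives
$$\iint|\mathrm{Jac}|\,\mathbf 1\{|\bar\theta|\le1/4\}\,ds\,d\varphi\ge\pi\eta^2.$$
Divide by $2\pi\eta$. ∎

**Lemma 3 (Jacobian identity).** Let $\chi\ge0$ be $C^1$, and let $a>0$ be constant. Suppose that $C^1$ functions $\epsilon,\bar\theta$ of $(\varphi,s)$ satisfy
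$$\int\chi L=a,\qquad\int(\theta-\bar\theta)\chi L=0,\tag{1}$$
where $\chi$ is evaluated at $\theta-\bar\theta$. Put $\tilde\theta=\int\theta\chi\,\partial_\epsilon L\big/\int\chi\,\partial_\epsilon L$. Then
$$\mathrm{Jac}\cdot\Big(a+\int(\theta-\tilde\theta)\chi'L\Big)=s\big[(\theta-\tilde\theta)\chi L\big]-\int(\theta-\tilde\theta)(\theta-\bar\theta)\chi\;e\cdot\nabla L.\tag{2}$$

*Proof.* Fix a base point, and freeze $v_0=\tilde\theta-\bar\theta$ at its value there. Put $\psi(v)=(v-v_0)\chi(v)$. By (1), $\int\psi(\theta-\bar\theta)L=-v_0a$ is constant in $(\varphi,s)$.

Apply $\mathcal D=\partial_\varphi+\bar\theta\partial_s$ at the base point. Since $\mathcal D\mu=se^\perp-(\theta-\bar\theta)e$,
$$0=-(\mathcal D\bar\theta)\int\psi'L+s\int\psi\,\partial_\theta L-\int(\theta-\bar\theta)\psi\;e\cdot\nabla L+(\mathcal D\epsilon)\int\psi\,\partial_\epsilon L.$$
The last integral vanishes by the choice of $v_0$. Integrate the second one by parts, and use $\mathrm{Jac}=s+\mathcal D\bar\theta$. ∎

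### A.3 Proof of Part (a)

For $a\in[\alpha/2,\alpha]$, let $\epsilon$ be the tolerance with acceptance rate $a$, and let $\bar\theta$ be the mean of $\pi_a$. Both are $C^1$ by the implicit function theorem. The mean is odd, and (1) holds with $\chi\equiv1$.

Let $V$ be the variance at rate $\alpha$. The density of $\pi_\alpha$ is at most $1/\alpha$, so $V\ge\alpha^2/12$, that is, $\delta\le\alpha V$. Since $L$ increases with the tolerance and the mean minimizes squared error, $\int(\theta-\bar\theta)^2L\le\alpha V$. Lemma 1 gives
$$\int(\theta-\bar\theta)^2\|\nabla L\|\le2\Lambda\alpha V,\qquad\int\|\nabla L\|\le2\Lambda\alpha.$$

Suppose $|\bar\theta|\le1/4$. Integrating the derivative of $(\theta-\bar\theta)^3L$ gives
$$\tfrac1{64}\{L(\tfrac12)+L(-\tfrac12)\}\le\big[(\theta-\bar\theta)^3L\big]\le3\alpha V+2\Lambda\alpha V\le3\Lambda\alpha V.$$
As $|s|\le1/4$, the boundary term in (2) is at most $48\Lambda\alpha V$ in absolute value. For the integral term, use
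$$|\theta-\tilde\theta|\,|\theta-\bar\theta|\le\tfrac32(\theta-\bar\theta)^2+\tfrac12(\tilde\theta-\bar\theta)^2.$$
Since $a\ge\alpha/2$, we obtain
$$|\mathrm{Jac}|\,\mathbf 1\{|\bar\theta|\le1/4\}\le2\Lambda\{51V+(\tilde\theta-\bar\theta)^2\}.\tag{3}$$

We control the last term by averaging over $a$. By Jensen's inequality,
$$\frac{d}{da}\int(\theta-\bar\theta)^2L=\frac{\int(\theta-\bar\theta)^2\partial_\epsilon L}{\int\partial_\epsilon L}\ge(\tilde\theta-\bar\theta)^2.$$
The average of $(\tilde\theta-\bar\theta)^2$ over $a\in[\alpha/2,\alpha]$ is therefore at most $2V$.

Average (3) over $a$ and over chords, and apply Lemma 2 for each $a$. The average of $V$ is at least $\eta/(212\Lambda)\ge\rho^2$. ∎

### A.4 Proof of Part (b)

Suppose that each chord has an interval $I$ of length $\rho$ with $\pi_\alpha(I)\ge0.98$. The posterior median $\theta_{\rm med}$ lies in $I$, and is a continuous odd function of the chord.

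Choose an even $C^1$ function $0\le\chi\le1$ that equals $1$ on $[-3\rho,3\rho]$, vanishes outside $[-6\rho,6\rho]$, and satisfies $|\chi'|\le1/(2\rho)$. Take $a=\alpha/2$.

For $|\bar\theta-\theta_{\rm med}|\le2\rho$, we have $\chi(\theta-\bar\theta)=1$ on $I$. The first equation in (1) then determines a unique tolerance, which is below that of $\pi_\alpha$. At this tolerance, $L$ has mass at most $0.02\alpha$ outside $I$ and at least $0.48\alpha$ inside it.

Regard the second integral in (1) as a function of $\bar\theta$, with the tolerance so determined. At $\theta_{\rm med}+2\rho$ it is at most $-0.48\alpha\rho+0.12\alpha\rho<0$. At $\theta_{\rm med}-2\rho$ it is positive by the same calculation. Its derivative is the negative of
$$a+\int(\theta-\tilde\theta)\chi'L\ \ge\ \frac\alpha2-\frac{12\rho}{2\rho}\,0.02\alpha=0.38\alpha.$$
Thus (1) has a unique solution in this range. It is $C^1$ by the implicit function theorem, and odd by uniqueness.

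If $|\bar\theta|\le1/4$, the boundary term in (2) vanishes, because $6\rho<1/4$. Hence
$$0.38\alpha\,|\mathrm{Jac}|\le72\rho^2\Lambda(\alpha/2+\delta)\le42\rho^2\Lambda\alpha.$$
Lemma 2 gives $\rho^2\ge\eta/(222\Lambda)$. Since $222\cdot7<1600$, this contradicts the definition of $\rho$. ∎

## Appendix B. Preliminaries for Asymptotic Analysis

### B.1 Notation

Multiply all distances by $m^{1/d}$. A ball of radius $r$, up to the diameter of the space, then has $P_\theta$-mass between $cr^d/m$ and $Cr^d/m$. Put $f(r)=r^{-d\gamma}$, or $f(r)=-d\log r$ when $\gamma=0$. The terms of $A$ and $B$ are $f(\nu_i)$ and $f(\bar\rho_j)$.

Each $k$-th neighbor distance $\nu$ satisfies
$$P(\nu\le r)\le Cr^{dk},\qquad P(\nu>r)\le Ce^{-cr^d}.\tag{4}$$
For $\gamma>0$, a term therefore exceeds $t$ with probability at most $Ct^{-\kappa}$, and $\bar A\asymp\bar B\asymp n$. We also use Stone's cone lemma [25]: any location lies in at most $C$ of the open balls with centers $Y_j$ and radii $\bar\rho_j$.

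Divide the space into cubes of side between $1$ and $2$. With probability tending to one, the observations satisfy the following.

1. The sum of the squared cube counts is at most $Cn$.
2. No cube contains more than $\log n$ observations.
3. No ball of radius $n^{-1/(4d)}$ contains six observations.

The first follows from Chebyshev's inequality, since the mean and variance are $O(n)$. The others follow from union bounds. We condition on such data.

The first property gives $\sum_{i,i'}e^{-c|X_i-X_{i'}|^d}\le Cn$. It also gives at least $cn$ occupied cubes, and hence a set $\mathcal I$ of at least $cn$ observations at mutual distances greater than $2$.

All estimates are uniform in $\theta$. *Negligible* means $O(n^{-M})$ for every $M$, and an event holds *overwhelmingly* if its complement has negligible probability. We use the Efron–Stein, McDiarmid and Bernstein inequalities as in [4].

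Let $R^d=\log^2n$ and $t_1=n^{0.005}$. Obtain $A^{\rm lo},B^{\rm lo}$ by clipping each term to $[f(R),t_1]$. By (4), the lower clipping overwhelmingly has no effect. Define
$$S=\frac{n}{\gamma\bar A}A^{\rm lo}-\frac{n}{(1+\gamma)\bar B}B^{\rm lo},\qquad T=\frac{S-ES}{\sqrt n},\qquad\sigma_n^2=\operatorname{Var}T.$$
For $\gamma=0$, put $S=A^{\rm lo}$ and disregard all statements about $B$.

### B.2 Gaussian Fluctuations

**Lemma 4 (Variance).** Deleting one simulated point changes each of $A,B,A^{\rm lo},B^{\rm lo}$ by $O(1)$ in $L^2$. This also holds for samples of size $m-O(1)$. Their variances are $O(n)$, and $c\le\sigma_n\le C$.

*Proof.* Deleting $Y_m$ removes one term of $B$ and lowers at most $C$ others. Each lowered term has $Y_m$ among its $k$ neighbors. Cauchy–Schwarz and exchangeability bound the mean squared change by $CEf(\bar\rho_1)^2\le C$.

The $i$-th term of $A$ changes only if $Y_m$ is among the $k$ neighbors of $X_i$. The change is at most $\omega_i$, the sum of $|f|$ at the $k$-th and $(k+1)$-th neighbor distances. By exchangeability, the mean squared total change is at most
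$$\frac km\sum_{i,i'}E\big[\omega_i\omega_{i'}\mathbf 1\{\nu_i+\nu_{i'}\ge|X_i-X_{i'}|\}\big]\le\frac Cm\sum_{i,i'}e^{-c|X_i-X_{i'}|^d}\le C.$$
Here we used (4) and Hölder's inequality, as $\omega_i$ has a bounded moment of order above two. Clipping preserves these estimates. Efron–Stein gives the variance upper bounds.

For the lower bound, add fixed points $z_1,\dots,z_k$ to a sample $Y'$ of size $m-k$. At most $C$ terms of $B$ are created or changed. Each corresponding distance is at least $\min_l\operatorname{dist}(z_l,Y')$. Since $\gamma<1$,
$$E[\text{increase of }B\text{ or of }B^{\rm lo}]\le C,\tag{5}$$
uniformly in the added points.

Fix a small $r<1$. Let $N_i$ count the simulated points within $r$ of $X_i$, and put $U=\sum_{i\in\mathcal I}\binom{N_i}k$. Multinomial factorial moments show that the summands have nonpositive covariances, so $\operatorname{Var}U\le Cn$.

Condition on $k$ specified points lying in the $i$-th ball. Adding them raises the $i$-th term of $A^{\rm lo}$ to at least $f(r)$ and lowers no term. By (5) and the deletion bound, the conditional mean of $S$ exceeds $ES$ by at least $cf(r)-C$. Thus
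$$\operatorname{Cov}(S,U)\ge cnr^{dk}\{cf(r)-C\}\ge c'n$$
for a small enough fixed $r$. Cauchy–Schwarz gives $\operatorname{Var}S\ge cn$. ∎

**Lemma 5 (Gaussian coupling).** There is a standard normal $Z_0$ such that $|T-\sigma_nZ_0|\le n^{-0.1}$ overwhelmingly. The function $\sigma_n$ has Lipschitz constant $O(n^{0.03})$.

*Proof.* We use the classical martingale embedding method [13]. Adding a point $y$ to any configuration changes $S$ by at most $Ct_1\log^3n\le m^{0.01}$. This change depends only on points within $2R$ of $y$.

Let $g_j(y)$ be the expected change from adding $y$ to $Y^m\setminus\{Y_j\}$, given $Y_1,\dots,Y_{j-1}$. The Doob martingale of $S$ has increments $g_j(Y_j)-P_\theta g_j$. Its predictable variance is $V=\sum_j\operatorname{Var}_{P_\theta}g_j$.

Replacing one simulated point changes each $g_j$ only on two balls of radius $2R$. It therefore changes $V$ by at most $Cm^{0.02}R^d\le Cm^{0.03}$. McDiarmid's inequality gives $|V-n\sigma_n^2|\le m^{0.6}$ overwhelmingly.

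Generate $Y_j$ from the increment of a Brownian motion on $[j-1,j]$. Let $M_t$ be the conditional mean of $S$ in the Brownian filtration. Its quadratic variation on $[j-1,j]$ has conditional mean $\operatorname{Var}_{P_\theta}g_j$. By the Burkholder–Davis–Gundy inequality [22], each $L^r$ norm of that variation is $O(m^{0.02})$. Burkholder's inequality then gives $\|\langle M\rangle_m-V\|_r=O(m^{0.52})$ for every finite $r$.

Consequently, $|\langle M\rangle_m-n\sigma_n^2|\le2m^{0.6}$ overwhelmingly. By the Dambis–Dubins–Schwarz theorem [22], $S-ES=W(\langle M\rangle_m)$ for a Brownian motion $W$. The oscillation of $W$ within time $2m^{0.6}$ of $n\sigma_n^2$ is overwhelmingly at most $m^{0.35}$. This proves the coupling.

Now change $\theta$ by $h$, first holding the coefficients of $S$ fixed. The law of one point changes by $O(\|h\|)$ in total variation, and by $O(R^d\|h\|/m)$ on a ball of radius $2R$. In $EV$, change in turn the laws of the future points, the current point and the past points. Locality, the bound on $g_j$, and the bounded differences of $V$, respectively, bound each effect by $Cm^{1.03}\|h\|$. Finally, the coefficients of $S$ are Lipschitz by the proof of Lemma 8 below, which does not use this lemma. Their effect on $\sigma_n$ is $O(\|h\|)$ by Lemma 4. ∎

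Write $G(y)=\bar\Phi(y/\sigma_n)$. Uniformly in $y$, Lemma 5 implies
$$\begin{aligned}P\{T>y+O(n^{-c})\}&=(1+o(1))G(y)+\text{negligible},\\G(y-2)&\le n^{o(1)}G(y)+\text{negligible}.\end{aligned}\tag{6}$$
For $y\le(\log n)^{2/3}$, these follow from the normal hazard-rate bound. For larger $y$, all the terms are negligible.

### B.3 Large Terms

In this subsection, $\gamma>0$. Let $t_0=n^{1/2-b}$, where $0<b<0.1$ is small enough that
$$nt_0^{-\kappa}\le n^{-c},\qquad nt_0^{1-\kappa}\le n^{1/2-c}.$$
This is possible because $\kappa>2$.

Let $\xi^*$ be the largest term of $A$ or $B$. Let $N$ count the terms of $A$ that exceed $t_0$. Put $Z=F_n(\theta)-\widehat D_\gamma$, so that acceptance means $Z>u$.

**Lemma 6 (Linearization).** Overwhelmingly,
$$Z\le\frac{T+O(n^{-c})}{\sqrt n}+\frac1\gamma\log\Big(1+\frac{CN\xi^*}n\Big).$$
On $\{\xi^*\le t_0\}$, we overwhelmingly have $\sqrt nZ=T+O(n^{-c})$.

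*Proof.* Split a term $\xi$ into a low part $\min(\xi,t_1)$, a high part $(\xi-t_0)_+$, and the remaining middle part. The high parts have total mean $O(n^{1/2-c})$.

For the middle parts, first replace the simulated sample by a Poisson process with mean size $m$. A middle part depends only on points within distance $1$ of its center. Sum these parts by cube, discarding cubes with more than $\log^2n$ simulated points. Overwhelmingly, nothing is discarded.

The cube sums split into $O(1)$ families, each consisting of independent variables. Each cube sum is at most $t_0\log^2n$, and their variances total $O(nt_1^{2-\kappa}\log^2n)$. Bernstein's inequality gives overwhelming concentration within $n^{1/2-c}$, for small enough $c$.

Conditioning the Poisson count to equal $m$ multiplies probabilities by at most $C\sqrt m$. The concentration therefore holds for the original sample. It can be centered at that sample's mean, because the middle sums are polynomially bounded.

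By McDiarmid's inequality, the low sums overwhelmingly deviate by at most $n^{0.6}$. With the high parts removed, Taylor expansion of the logarithms gives $\sqrt nZ=T+O(n^{-c})$. Restoring the high parts of $B$ lowers $Z$. Those of $A$ total at most $N\xi^*$. ∎

**Lemma 7 (Decoupling).** There is a constant $M$ such that, for all $t\ge t_0$ and all $y$,
$$P(\xi^*>t,\ T>y)\le Cnt^{-\kappa}P(T>y-n^{-1/4}),\tag{7}$$
$$P(\xi^*>t,\ N>M)\le Cnt^{-\kappa}n^{-3\kappa}.\tag{8}$$

*Proof.* The event $\{\xi^*>t\}$ is a union of events, each involving only $k$ or $k+1$ specified simulated points. Their probabilities sum to at most $Cnt^{-\kappa}$. Resampling the specified points changes $T$ by at most $n^{-1/4}$ and makes it independent of that event. This proves (7).

Let $f(r_0)=t_0$. Then $2r_0\le n^{-1/(4d)}$ for large $n$. If $N>M$, the third property of the observations gives at least $M/5$ disjoint balls of radius $r_0$, each centered at an observation and containing $k$ simulated points.

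At least $M'=\lfloor M/5\rfloor-k-1$ of these balls avoid the specified points. The probability that the remaining points fill $M'$ such balls is at most $(Cnt_0^{-\kappa})^{M'}$. Taking $M$ large proves (8). ∎

### B.4 The Mean Discrepancy

**Lemma 8.** Up to an additive constant, $F_n-\ell_n=O_P(n^{-1/d})$ in $C^2(\Theta)$. In the periodic case, the error is $O(n^{-2/d}+n^{-1})$.

*Proof.* For a center $x$, let $\lambda(v,\theta)$ be $m$ times the $P_\theta$-mass of the ball of radius $v^{1/d}$. For $m'\in\{m-1,m\}$, put $g(\lambda)=P\{\mathrm{Bin}(m',\lambda/m)\ge k\}$. The expected term at $x$ is
$$\int_0^\infty\gamma v^{-\gamma-1}g(\lambda(v,\theta))\,dv.$$
For $\gamma=0$, it is $\int_0^\infty\{g(\lambda(v,\theta))-\mathbf 1(v>1)\}\,dv/v$.

Let $g_\infty$ be the corresponding Poisson tail. We have $g'(\lambda)=c_m\lambda^{k-1}(1-\lambda/m)^{m'-k}$, with $c_m=1/(k-1)!+O(1/m)$. Hence, for $0\le\lambda\le m$ and $j=0,1,2$,
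$$|\lambda^j(g-g_\infty)^{(j)}(\lambda)|\le Cm^{-1}\lambda^ke^{-\lambda/4}.$$

Up to the diameter, $\lambda\asymp v$ and its $\theta$-derivatives are $O(v)$. Suppose the ball neither meets the boundary nor wraps around. Its symmetry gives, together with two $\theta$-derivatives,
$$\lambda=\bar c\,v\,p_\theta(x)+O\big(v(v/m)^{2/d}\big),$$
where $\bar c$ is the volume of the unit ball. Larger balls contribute an error $O(e^{-c\Delta^d})$. Here $\Delta$ is the scaled distance from $x$ to the boundary, or $m^{1/d}/2$ in the periodic case.

By a change of variables, the expected term is thus a fixed multiple of $p_\theta(x)^\gamma$, or $\log p_\theta(x)$ plus a constant. The $C^2$ error is $O(m^{-1}+m^{-2/d}+e^{-c\Delta^d})$. In the Euclidean case, the last term has mean $O(m^{-1/d})$ under a bounded density. Average over the $X_i$ for $\bar A$, and integrate against $p_\theta$ for $\bar B$. ∎

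## Appendix C. Proofs for Asymptotic Analysis

### C.1 Proof of Theorem 2

Put $y=\sqrt nu$. For $\gamma=0$, clipping overwhelmingly changes nothing and has a negligible effect on the mean. The result then follows from (6). From now on, let $\gamma>0$.

**Upper bound when $e^{\gamma u}\le n$.** Here $\Psi_n(u)\ge cn^{1-2\kappa}$. We may therefore discard negligible events and, by (8), the event $N>M$. Using Lemma 6, split acceptance into three cases.

(i) If $\xi^*\le t_0$, then $T>y-O(n^{-c})$. By (6), this contributes $(1+o(1))G(y)$.

(ii) If $\xi^*>t_0$ and $T>y-1$, then (7) and (6) give a contribution of at most $n^{-c+o(1)}G(y)=o(G(y))$.

(iii) If $T\le y-1$, acceptance requires $\xi^*\ge c\sqrt n$. For $y\le2$, this has probability $O(n^{1-\kappa/2})=O(\Psi_n(u))$. For $y>2$, put $y'=\min(y,\sqrt n)$. By (7), the part with $T>y'/2$ contributes at most
$$Cn^{1-\kappa/2}G(y'/4)\le C\Psi_n(u).$$
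On the remaining part, acceptance requires
$$\log(1+C\xi^*/n)\ge\gamma\{u-\tfrac34\min(u,1)\}.$$
This forces $\xi^*\ge cn(e^{\gamma u}-1)$, which has probability $O(\Psi_n(u))$.

**Upper bound when $e^{\gamma u}>n$.** The cone lemma gives $\sum_j\bar\rho_j^d\le Cm$, so Jensen's inequality gives $B\ge cn$. Acceptance therefore requires $A\ge t:=cne^{\gamma u}$.

Since $A\le nt_0+N\xi^*$, either $\xi^*\ge t/(2M)$, or both $N>M$ and $\xi^*\ge t/(2n)$. By Lemma 7, the total probability is $O(nt^{-\kappa})=O(\Psi_n(u))$.

**Lower bound by $\Psi_n$.** For a large constant $K$, define $r$ and $t$ by
$$f(r)=t=K\{\sqrt n+n(e^{\gamma u}-1)_+\}.$$
Choose $i\in\mathcal I$ and $k$ simulated points, and condition on these points lying within $r$ of $X_i$. Let $Y'$ be the remaining sample. With conditional probability at least $1/2$, all the following hold.

- The sample $Y'$ has no point in this ball, and fewer than $k$ points in every other radius-$r$ ball centered in $\mathcal I$. The failure probability is $O(r^d+nt^{-\kappa})=o(1)$.
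- We have $A(Y')\ge\bar A-C\sqrt n$ and $B(Y')\le\bar B+C\sqrt n$. This follows from Lemma 4 and Chebyshev's inequality.
- The $i$-th term of $A(Y')$ and the increase of $B$ are both at most $\sqrt n$. This follows from (5) and Markov's inequality.

Then $A\ge\bar A+t-C\sqrt n$ and $B\le\bar B+C\sqrt n$, with $C$ independent of $K$. For large $K$, these imply $Z>u$. By the first condition, the events for different choices of $i$ and of the $k$ points are disjoint. Hence
$$L\ge\tfrac12|\mathcal I|\binom mk(cr^d/m)^k\ge c\Psi_n(u).$$

**Lower bound by $G$.** Lemmas 6 and 7, with (6), give
$$\begin{aligned}L&\ge P(T>y+Cn^{-c})-P(\xi^*>t_0,\ T>y)-\text{negligible}\\&\ge(1-o(1))G(y)-\text{negligible}.\end{aligned}$$
If $e^{\gamma u}\le n$, the negligible term is $o(\Psi_n(u))$, and hence $o(L)$. Otherwise, $G(y)=o(\Psi_n(u))$. The claimed bound follows in both cases. ∎

### C.2 Proof of Corollary 2

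Put $h=\theta-\theta_n$ and $u_\theta=F_n(\theta)-\epsilon$. Lemma 8 and the uniform law of large numbers give $F_n\to\ell$ in $C^2$, up to a constant. Therefore
$$u_\theta-u_{\theta_n}\asymp\|h\|^2\ \text{ on }\Theta,\qquad u_\theta-u_{\theta_n}=(\tfrac12+o(1))h^\top Jh\ \text{ for }\|h\|\le n^{-1/5}.\tag{9}$$
The bounds of Theorem 2 are continuous in $\epsilon$, so they also apply with random tie-breaking.

Let $z=\sqrt n\,u_{\theta_n}/\sigma_n(\theta_n)$. If $z<1$, then $L\ge c$ for $\|h\|\le n^{-1/4}$. This would give $\alpha\ge cn^{-q/4}$, contrary to $\beta>q/4$. Hence $z\ge1$ for large $n$.

For $\gamma>0$, it follows from (9) that
$$\int\Psi_n(u_\theta)\,d\theta\le Cn^{1-\kappa/2}\int_{\|h\|\le C}(1+\sqrt n\|h\|^2)^{-\kappa}dh\le Cn^{-\beta^*}\log n=o(\alpha).$$
If $2\kappa>q+2$, the same final bound holds with the additional weight $w_n\|h\|^2$. For every $\gamma\ge0$, we may thus replace $L$ by its Gaussian term.

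Now $\alpha\le C\bar\Phi(cz)$, so $z=O(\sqrt{\log n})$. The region $\|h\|>n^{-1/5}$ is negligible. On its complement, $\sigma_n(\theta)/\sigma_n(\theta_n)=1+O(n^{-0.1})$. Up to a negligible error, the Gaussian term there equals
$$(1+o(1))\,\bar\Phi\Big(z+(1+o(1))\frac{\sqrt n\,h^\top Jh}{2\sigma_n(\theta_n)}\Big).$$
Using $\bar\Phi(z+x)\le e^{-zx}\bar\Phi(z)$ for $x\ge0$, we obtain
$$cn^{-q/4}\bar\Phi(z+1)\le\alpha\le Cn^{-q/4}\bar\Phi(z).$$
Thus $z^2\sim(2\beta-q/2)\log n$, and $w_n\sim\sqrt n\,z/\sigma_n(\theta_n)$.

As $z\to\infty$, the ratio $\bar\Phi(z+x/z)/\bar\Phi(z)$ tends to $e^{-x}$ and is bounded by $e^{-x}$. Dominated convergence in the variable $\sqrt{w_n}\,h$ proves the total variation and second-moment limits.

Finally, let $\hat\theta_n$ minimize $\ell_n$. By Laplace's method, the generalized posterior is asymptotically $N(\hat\theta_n,(w_nJ)^{-1})$ in total variation. In the stated dimensions, Lemma 8 gives $\theta_n-\hat\theta_n=o_P(w_n^{-1/2})$, so the two normal laws merge. ∎

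### C.3 Proof of Corollary 3

In Example 2, the population loss at $\mu$ depends only on $r=\|\mu\|$. The integral $\int(1+r\cos2\pi x)^a\,dx$ is even in $r$. It has negative second derivative for $0<a<1$ and positive second derivative for $a>1$. Hence the radial derivative of the loss is at least $cr$. For $\gamma=0$, the same conclusion follows from the strict concavity of the logarithm.

Every chord therefore has its unique minimum at $\theta=0$, with uniformly quadratic growth. The smoothness and positivity bounds are uniform over chords, and the three properties in Appendix B.1 do not involve the model.

Moreover, $\ell_n-\ell=O_P(n^{-1/2})$ in $C^2$ on the whole disk, since it is built from empirical means of a smooth finite-dimensional family. The proof of Corollary 2 thus holds uniformly over chords, and $\sup_{\varphi,s}|\theta_n|=O_P(n^{-1/2})$. Its second-moment conclusion applies because $q=1$ and $\kappa>2$. ∎

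### C.4 Proof of Corollary 4

Theorem 2 gives $L\asymp G+\Psi_n$. For a large constant $K$, we have $G\le\Psi_n(u)$ whenever $\sqrt nu\ge K\sqrt{\log n}$.

Let $\mathcal B$ be the ball of radius $(n\log n)^{-1/4}$ around $\theta_n$. By (9), on $\mathcal B$,
$$0\le\sqrt n(u_\theta-u_{\theta_n})\le C/\sqrt{\log n}.$$
In particular, $\Psi_n(u_\theta)$ is comparable there to its maximum over $\Theta$. We claim that $\sup_\Theta L\le C\inf_{\mathcal B}L$. Put $y_0=\sqrt n\,u_{\theta_n}$.

- If $y_0\le1$, then $L\ge c$ on $\mathcal B$.
- If $y_0\ge K\sqrt{\log n}$, then $L\asymp\Psi_n$ everywhere.
- Otherwise, $G\le\Psi_n$ for $\|h\|>n^{-1/5}$. For $\|h\|\le n^{-1/5}$, the Lipschitz bound on $\sigma_n$ gives $G\le2\bar\Phi(y_0/\sigma_n(\theta_n))$. On $\mathcal B$, we also have $G\ge c\bar\Phi(y_0/\sigma_n(\theta_n))$.

The claim holds in each case. The posterior density is therefore at most $C/\operatorname{vol}(\mathcal B)$, which is the first assertion.

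If $u_{\theta_n}\le1$, then $u_\theta\le C$ everywhere, and so $\alpha\ge cn^{1-\kappa}$. Thus $\alpha=o(n^{1-\kappa})$ forces $u_{\theta_n}>1$. In that case,
$$L(\theta,\epsilon)\asymp n^{1-\kappa}e^{-ku_\theta}.$$
Since $u_\theta-u_{\theta_n}$ is bounded, $L$ varies over $\Theta$ by at most a constant factor. This proves the second assertion. ∎
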